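# Extrapolating the sample maximum in a maximum domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An upper confidence bound for an extreme quantile can be obtained by rescaling the sample maximum so that it imitates the maximum of a larger sample. We ask whether such an imitation is possible when a continuous distribution is only assumed to lie in a maximum domain of attraction. For a fixed $\lambda>1$, we build from $n$ independent positive observations a randomized statistic which is asymptotically distributed as the maximum of $\lambda n$ observations whenever the extreme value index is nonnegative. No statistic does so on the whole domain of attraction of a negative index. If the remainder in the domain of attraction condition decays polynomially, the threshold moves from $0$ to $-1/2$. The main tool is a necessary and sufficient condition for a probability measure to be the limit law, common to the whole Gumbel domain, of an estimator of the quantile of order $1/n$. As an application, we obtain asymptotically exact confidence bounds for a population made of finitely many labeled cohorts with nonnegative indices, although the pooled distribution may lie in no domain of attraction. All limits are pointwise in the distribution.

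**Keywords:** Extreme quantile; confidence bound; Gumbel domain; sample amplification.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, from a distribution function $F$ which is continuous and strictly increasing on an interval carrying all its mass. Write $\bar F=1-F$ and let $Q$ be the inverse of $\bar F$. We denote by $\mathcal D_\xi$ the maximum domain of attraction (MDA) of index $\xi\in\mathbb R$. It is the set of such $F$ for which, for some positive function $a$,
$$
\lim_{s\to\infty}\frac{V(s+u)-V(s)}{a(e^s)}=H_\xi(u):=\int_0^u e^{\xi v}\,dv,\qquad V(s):=Q(e^{-s}). \tag{1}
$$
By monotonicity, the convergence is locally uniform in $u\in\mathbb R$. The subset of distributions carried by $[0,\infty)$ is denoted by $\mathcal D_\xi^+$.

The quantile $Q(\beta_n)$ is called extreme when $n\beta_n\to c>0$. The sample maximum exceeds it with limiting probability $1-e^{-c}$, which is often too small a confidence level. The maximum of $\lambda n$ observations would give $1-e^{-\lambda c}$, but it is not observed. Gardes and Maistre [8] for heavy tails, and then Gardes, Maistre and Podgorny [9] for a general MDA, multiply an order statistic by an estimated extrapolation factor. As recalled in Section 2, when $\xi\ge0$ the maximum multiplied by the true factor behaves like the maximum of a larger sample. In [9], the factor is estimated under a second-order condition and for $\xi>-1/2$. This suggests the following question.

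*Under (1) alone, can one compute from $n$ observations a statistic which is asymptotically distributed as the maximum of $\lambda n$ observations?*

Two lines of earlier work are close to this question. The first starts from the remark that the normalizing constants of the maximum cannot in general be estimated consistently, see Bertail et al. [4]. Chernozhukov and Fernández-Val [6] avoid these constants by self-normalization, and Müller and Wang [14] use equivariant functions of a fixed number of order statistics. The resulting bounds need no second-order condition, but each is calibrated for one quantile. Here the whole distribution of the bound is prescribed, and Proposition 1 shows that an equivariant function of a fixed number of order statistics cannot achieve this.

The second line is sample amplification, introduced by Axelrod et al. [2, 1], who show that producing more data can be easier than learning their distribution. They imitate the entire sample, in total variation and uniformly over a model. We only imitate its extremes, for each fixed $F$, but in a nonparametric class and with an arbitrary fixed factor $\lambda$.

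We prove that, for $\lambda>1$, the answer is positive exactly when $\xi\ge0$. With a polynomially decaying remainder in (1), it is positive exactly when $\xi\ge-1/2$. The difficult case is $\xi=0$ under (1) alone. We settle it by finding all the limit laws that an estimator of $Q(1/n)$ can have throughout $\mathcal D_0$. To our knowledge, neither the question nor this characterization has been considered before. These are existence results: the constants in our construction are much too large for practical use.

Section 2 defines the extrapolation property and gives the two thresholds. The characterization of limit laws and the construction behind it are presented in Section 3. Consequences for pooled cohorts and for prediction are drawn in Section 4, and Section 5 contains the proofs.

## 2 Extrapolation of the maximum

Take $F\in\mathcal D_\xi^+$. When it is based on the maximum, the right bound in [9] is an estimated version of $t_nX_{n,n}$, where $t_n=Q(\beta_n)/Q(\alpha_n)$ and $\alpha_n/\beta_n$ tends to a constant $\lambda$ fixed by $c$ and the confidence level. If $\xi>0$, then $t_n\to\lambda^\xi$. If $\xi=0$, then
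$$t_nX_{n,n}=X_{n,n}+a(n)\{\ln\lambda+o_{\mathbb P}(1)\}.$$
In both cases, $t_nX_{n,n}$ has the property below. From now on, a statistic may depend on the sample and on an independent uniform variable.

**Definition 1** *Let $\lambda>0$. A sequence $(T_n)$ is a $\lambda$-extrapolation of the maximum at $F$ if*
$$
\lim_{n\to\infty}\ \sup_{x\in\mathbb R}\left|\mathbb P(T_n\le x)-F(x)^{\lambda n}\right|=0. \tag{2}
$$

Such a sequence is a calibrated bound for each extreme quantile, since $\mathbb P(T_n\ge Q(\beta_n))\to1-e^{-\lambda c}$ whenever $n\beta_n\to c>0$. Our main result is the following.

**Theorem 1**

- *i) For every $\lambda>0$, there is a single sequence of statistics which is a $\lambda$-extrapolation of the maximum at every $F\in\bigcup_{\xi\ge0}\mathcal D_\xi^+$.*
- *ii) Let $\lambda>1$ and $\xi<0$. No sequence of statistics, even one depending on $\xi$, is a $\lambda$-extrapolation of the maximum at every $F\in\mathcal D_\xi^+$.*

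For heavy tails alone, a consistent estimator of $\xi$ is enough. For $\xi=0$, the natural idea is to replace $a(n)$ by a spacing and to correct for its randomness. The next result shows why this fails.

**Proposition 1** *Let $k\ge1$ and let $T_n$ be a possibly randomized function of $X_{n-k,n},\dots,X_{n,n}$. Assume that this function does not depend on $n$ and commutes with increasing affine maps. If (2) holds at the standard exponential distribution, then $\lambda\le1$.*

We now strengthen (1). Let $\mathcal S_\xi$ be the set of $F$ for which there are $a_0,\kappa>0$ such that, as $s\to\infty$ and uniformly for $|u|\le1$,
$$
V(s+u)-V(s)=a_0e^{\xi s}\{H_\xi(u)+\mathcal O(e^{-\kappa s})\}. \tag{3}
$$
This class contains the generalized Pareto distributions. By de Haan and Ferreira [10, Theorem 2.3.6], it also contains those satisfying the second-order condition with parameter $\rho<0$ used in [9].

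**Theorem 2** *Let $\lambda>1$.*

- *i) There is a single sequence of statistics satisfying (2) at every $F\in\bigcup_{\xi\ge-1/2}\mathcal S_\xi$.*
- *ii) If $\xi<-1/2$, no sequence satisfies (2) at all the generalized Pareto distributions $\bar F_\omega(x)=(1-x/\omega)^{-1/\xi}$, $0\le x\le\omega$, $\omega>0$.*

The value $-1/2$, which arises in [9] from a sufficient condition, is thus the exact threshold for (2) under (3). Part i) is a plug-in argument and reflects the familiar role of this value in endpoint estimation, see Hall [11].

## 3 Construction of the statistic

### 3.1 Attainable limit laws

Call a probability measure $\mu$ on $\mathbb R$ *attainable* if there is a sequence of statistics $(T_n)$ such that $\{T_n-Q(1/n)\}/a(n)$ converges in distribution to $\mu$ for every $F\in\mathcal D_0$. Write $x_+=\max(x,0)$.

**Theorem 3** *A probability measure $\mu$ is attainable if and only if there is $C\ge1$ such that, for all $x\in\mathbb R$ and $\epsilon\in(0,1]$,*
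$$
\mu([x,x+\epsilon))\ \ge\ \exp\left[-C\left\{e^{-x}+(1+x_+)^C+\epsilon^{-C}\right\}\right]. \tag{4}
$$

Let $\mu_\lambda$ be the law with distribution function $\exp(-\lambda e^{-x})$. It satisfies (4) for every $\lambda>0$, and Theorem 1 i) will follow by taking logarithms. This law lies on the boundary of what is possible: the Gumbel law can be translated by any amount, but its contraction $\exp(-e^{-x/\sigma})$ violates (4) for every $\sigma<1$.

No density is required in (4). The measure $0.99\,\delta_0+0.01\,\mu_1$ is attainable, and so are some measures carried by the dyadic rationals. A measure which vanishes on an interval never is.

### 3.2 General procedure

Let $\mu$ satisfy (4). The procedure depends on three integers $M\ge1$, $q\ge10$ and $m=qj_0$ with $j_0\ge5$. Put $h=\ln2$ and $i_n=\lfloor\frac12\log_2n\rfloor$. If $i_n<m$, the procedure returns $X_{n,n}$. Otherwise, let
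$$
Y_i=X_{n-2^i+1,n},\qquad D_i=Y_i-Y_{i+1},\qquad \phi_i(x)=Y_i+(i+x/h)D_i .
$$
The quantity $\phi_i(x)$ is an exponential-tail estimate of $Q(e^{-x}/n)$, in the spirit of Breiman et al. [5]. Define
$$
J=\min\left\{j\ge m:\ |\ln(D_i/D_{i+1})|\le1/m\ \text{ for all } j\le i\le i_n\right\},\qquad \psi_j=\phi_{\max(J,qj)} .
$$
From the index $J$ on, the estimator of Pickands [15] stays close to zero. This choice is a stability rule of the type studied by Lepski [13] and by Drees and Kaufmann [7].

*Initialization.* Draw a point from $\mu$ conditioned on $[-M,M)$ and round it down to a multiple $u_{j_0}$ of $2^{-j_0}$. Set $t_{j_0}=\psi_{j_0}(u_{j_0}-2^{-j_0-1})$.

*Step $j\ge j_0$.* Choose one of the two halves of $[u_j,u_j+2^{-j})$, with probabilities proportional to their $\mu$-masses, and call $v_j$ its left end. Set
$$t_{j+1}=\psi_j(v_j-2^{-j-2}),$$
and let $u_{j+1}$ be the smallest multiple of $2^{-j-1}$ which is at least $\psi_{j+1}^{-1}(t_{j+1})+2^{-j-3}$.

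The procedure returns $T_n=t_{\lfloor i_n/q\rfloor}$.

Each step locates the current point with more order statistics and then moves it slightly upward. Indeed, $2^{-j-2}\le u_j-\psi_j^{-1}(t_j)<2^{-j}+2^{-j-2}$, and the definition of $J$ gives $D_{\max(J,qj)}\le e^{j/5}D_J$. Hence
$$
0\le t_{j+1}-t_j\le 2^{1-j}D_{\max(J,qj)}/h\le3(2/3)^jD_J. \tag{5}
$$
Under (1), the estimates used in late steps may be badly biased. By (5), their total effect is nevertheless negligible.

**Proposition 2** *If $\mu$ satisfies (4), then $M$, $q$ and $m$ can be chosen so that $\{T_n-Q(1/n)\}/a(n)$ has the same limit law $\nu$ for every $F\in\mathcal D_0$, and $\nu\le2\mu$.*

The exact law $\mu$ is then reached by a countable mixture of such procedures, a device familiar from the Bernoulli factory of Keane and O'Brien [12].

External randomness can be avoided. The resulting statistic depends on the data only through the order statistics, and the rank vector, numbered from $1$ to $n!$, is uniform and independent of them. When this number is $k$, return the conditional quantile of $T_n$ of order $(k-1/2)/n!$ given the order statistics. This changes the distribution function by at most $1/n!$.

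## 4 Applications

The lifespan study in [9] pools ten birth cohorts whose indices appear close to zero. Pooling does not preserve (1). For example,
$$\bar F_1(x)=e^{-x}\quad\text{and}\quad\bar F_2(x)=\exp\{-x-(x/2)\sin\ln x\},\qquad x>0,$$
both belong to $\mathcal D_0^+$. For their equal mixture, the survival function of the excess over $e^{2\pi k}$ tends to $(e^{-u}+e^{-3u/2})/2$. This is not a generalized Pareto law, so the mixture lies in no MDA. Property (2), however, is preserved when maxima are taken.

**Corollary 1** *Consider a fixed number $d$ of independent labeled samples, of sizes $n_l\to\infty$, from distributions $F_l\in\mathcal D^+_{\xi_l}$ with $\xi_l\ge0$. Put $n=\sum_l n_l$ and let $q_n$ satisfy $\sum_l(n_l/n)\bar F_l(q_n)=\beta_n$, where $n\beta_n\to c>0$. Apply Theorem 1 i) independently to each sample, and let $T_n^{(\lambda)}$ be the largest of the $d$ values. Then*
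$$\lim_{n\to\infty}\mathbb P\left(T_n^{(\lambda)}\ge q_n\right)=1-e^{-\lambda c}.$$

For a level $\gamma\in(0,1)$, the choices $\lambda=c^{-1}\ln\{2/(1+\gamma)\}$ and $\lambda=c^{-1}\ln\{2/(1-\gamma)\}$ give a left and a right bound for the pooled quantile $q_n$. Each has limiting coverage $(1+\gamma)/2$, as required in [9].

One can also imitate several extremes of the larger sample, and compare a record observed elsewhere with the data. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a standard Poisson process.

**Corollary 2** *Fix $\lambda>0$ and $k\ge1$. There are statistics $Z_{n,1},\dots,Z_{n,k}$ such that, for every $F\in\bigcup_{\xi\ge0}\mathcal D_\xi^+$, the vector $(\lambda n\bar F(Z_{n,i}))_{i\le k}$ converges in distribution to $(\Gamma_i)_{i\le k}$. Moreover, the maximum of an independent sample from $F$ of size $n'\sim\theta n$, $\theta>0$, exceeds $Z_{n,1}$ with limiting probability $\theta/(\theta+\lambda)$.*

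The first limit is the one obtained for the $k$ largest of $\lambda n$ observations.

## 5 Proofs

### 5.1 Preliminary results

Let $E$ be standard exponential. For a bounded measurable function $g$ on $[0,\infty)$, set
$$V_g(s)=\int_0^s\exp\left(\int_0^ug(v)\,dv\right)du,$$
and write $\mathbb P_g$ when the observations are distributed as $V_g(E)$. Then $V=V_g$. If $g(s)\to\xi$, this distribution belongs to $\mathcal D_\xi^+$ with $a(e^s)=V_g'(s)$.

The first lemma is a classical gliding hump argument. It turns a pointwise statement into a locally uniform one.

**Lemma 1** *Fix statistics $(T_n)$ and $-\infty<u<v\le\infty$. Let*
$$\pi_n(g)=\mathbb P_g\{V_g(\ln n+u)<T_n\le V_g(\ln n+v)\},$$
*the upper constraint being dropped if $v=\infty$. Assume that $\liminf\pi_n(g)>p$ whenever $g(s)\to\xi$. Then there are $s_0$, $n_0$, $\eta>0$ and a function $g_0$ equal to $\xi$ on $(s_0,\infty)$ with the following property: $\pi_n(g)\ge p$ for all $n\ge n_0$ and all $g$ such that $g=g_0$ on $[0,s_0]$ and $|g-\xi|\le\eta$ on $(s_0,\infty)$.*

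**Proof** – Suppose the contrary, and start from $g_1\equiv\xi$ and $s_1=1$. Given $g_i$, equal to $\xi$ beyond $s_i$, we can find an arbitrarily large $n_i$ and a function $g$ such that $g=g_i$ on $[0,s_i]$, $|g-\xi|\le1/i$ beyond $s_i$, and $\pi_{n_i}(g)<p$.

Choose $s_{i+1}\ge s_i+1$ with $n_ie^{-s_{i+1}}\le1/i$, larger than $\ln n_i+u$ and, if $v$ is finite, than $\ln n_i+v$. Let $g_{i+1}$ equal $g$ on $[0,s_{i+1}]$ and $\xi$ afterwards.

The pointwise limit $g_\infty$ tends to $\xi$ at infinity and agrees on $[0,s_{i+1}]$ with the function $g$ of stage $i$. Samples of size $n_i$ built from the same exponential variables under $g$ and $g_\infty$ thus coincide with probability at least $1-1/i$. Hence $\pi_{n_i}(g_\infty)\le p+1/i$ for every $i$, a contradiction. □

**Lemma 2** *Let $F$ and $G$ be continuous distribution functions, let $0<\epsilon<n-1$ and let $S=\{x:\bar G(x)\ge(1+\epsilon)/n\}$. Assume that $dG=\varrho\,dF$ on $S$ and that $\int_S\varrho^2dF\le1+K/n$. Then, for every statistic $T_n$ and every $x$,*
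$$
\mathbb P_G(T_n>x)\le1-\left(1-\frac{1+\epsilon}{n}\right)^n+e^{K/2}\,\mathbb P_F(T_n>x)^{1/2}.
$$

**Proof** – The first two terms give the probability under $G$ that some observation falls outside $S$. On the complementary event, change the measure from $G$ to $F$ and apply the Cauchy–Schwarz inequality. □

We next introduce an *ideal version* of the procedure of Section 3.2. It is obtained by replacing $Y_i$ with $y_i=-\ln\Gamma_{2^i}$ and $i_n$ with $\infty$. Until the end of the proof of Proposition 2, the symbols $D_i,J,\phi_i,\psi_j,t_j,u_j,v_j$ refer to this version, and their sample counterparts carry a superscript $(n)$.

Put $\zeta_i=y_i+ih$. Then $D_i=h+\zeta_i-\zeta_{i+1}$ and
$$
\phi_i(x)-x=\zeta_i+(i+x/h)(\zeta_i-\zeta_{i+1}). \tag{6}
$$
Let $L$ be the smallest $l\ge m$ such that $|\zeta_i|\le1/(10m)$ for all $i\ge l$. Let $L'$ be the smallest $l\ge m$ such that $|\zeta_i|\le2^{-i/4}$ for all $i\ge l$.

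Chernoff's bound for the Gamma distribution gives $\mathbb P(|\zeta_i|>\delta)\le2\exp(-2^i\delta^2/3)$ for $0<\delta\le1$. Both indices are therefore almost surely finite and, for $l>m$,
$$
\mathbb P(L=l)\le2\exp\left(-\frac{2^l}{600m^2}\right),\qquad \mathbb P(L'=l)\le2\exp\left(-\frac{2^{(l-1)/2}}3\right). \tag{7}
$$
Since $m\ge50$, we have $L\le L'$ and
$$
0.68\le D_i\le0.7,\qquad|\ln(D_i/D_{i+1})|\le0.6/m\qquad(i\ge L). \tag{8}
$$
In particular $J\le L$. By (5), the sequence $(t_j)$ increases to a finite limit $T$, whose law is denoted by $\nu$.

**Lemma 3** *For every $F\in\mathcal D_0$, the output $T_n$ of the procedure is such that $\{T_n-Q(1/n)\}/a(n)$ converges in distribution to $\nu$.*

**Proof** – By the Gamma representation of uniform order statistics, we may take $Y_i=V(\ln\Gamma_{n+1}+y_i)$. We use the same uniform variables for the random choices in both versions. The procedure commutes with increasing affine maps, so we may replace $Y_i$ by $\{Y_i-Q(1/n)\}/a(n)$. By (1), this tends almost surely to $y_i$ for each fixed $i$.

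For $L\le i\le i_n$ and large $n$, the point $s=\ln\Gamma_{n+1}+y_{i+1}$ exceeds $\frac13\ln n$. Thus (1) and (8) give, uniformly in such $i$,
$$
\frac{D_i^{(n)}}{D_{i+1}^{(n)}}=\frac{V(s+D_i)-V(s)}{V(s)-V(s-D_{i+1})}=\frac{D_i}{D_{i+1}}\{1+o(1)\}.
$$
By (8), all these indices eventually satisfy the inequality defining $J^{(n)}$. For each of the finitely many $i\in[m,L)$, the ratio converges and $|\ln(D_i/D_{i+1})|\ne1/m$ almost surely. Hence $J^{(n)}=J$ eventually.

Next, the number rounded at step $j$ is almost surely not a multiple of $2^{-j-1}$. If $\psi_{j+1}$ and $\psi_j$ use the same index, this number is $v_j-2^{-j-3}$. Otherwise, a tie would imply $\phi_i(v)=\phi_{i'}(v')$ for some $i<i'$ and some dyadic rationals $v,v'$. This is a linear relation between variables having a joint density. It is nontrivial, because the coefficient $1+i+v/h$ of $y_i$ is nonzero, $h$ being irrational. There are only countably many such relations.

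By induction on $j$, it follows that almost surely $(u_j^{(n)},v_j^{(n)})=(u_j,v_j)$ eventually and $t_j^{(n)}\to t_j$. Finally, (5) gives $0\le T_n-t_j^{(n)}\le9(2/3)^jD_J^{(n)}$ for large $n$. Letting $n$ and then $j$ tend to infinity completes the proof. □

The factor $e^{-m/8}$ in the next lemma is what allows the constant in front of $e^{-x}$ in (4), and hence $\lambda$, to be arbitrarily large.

**Lemma 4** *If $m\ge4M+4$, then for all $j\ge j_0$,*
$$
|t_j|\le2Le^{L/m}\qquad\text{and}\qquad e^{-t_j}\le e^{M+2}+2^Le^{-m/8}\,\mathbf 1_{\{L>m\}}.
$$

**Proof** – We have $t_{j_0}=\phi_J(x)$ with $|x|\le M+1$, so that $|x|/h\le r:=2M+2\le m/2$. Put $D_i^*=D_{\max(i,J)}$ for $0\le i<L$. Then
$$
t_{j_0}=y_L+\sum_{i=0}^{L-1}D_i^*+\frac xhD_J,\qquad|\ln(D_i^*/D_L)|\le\frac{L-i}m,
$$
where the inequality comes from the definition of $J$.

The first $r$ terms of the sum equal $D_J$, so together they are at least $|x|D_J/h$. Each of the last $\lfloor m/2\rfloor$ terms is at least $0.68e^{-1/2}>0.4$. These two groups are disjoint, whence
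$$
t_j\ge t_{j_0}\ge-Lh-\frac1{10m}+0.4\lfloor m/2\rfloor\ge-Lh+\frac m8 .
$$
If $L=m$, then $J=m$ and (6) gives $|\phi_m(x)-x|\le1$, so that $t_j\ge-M-2$. Finally, $y_L<0$ and (5) yield $t_j\le0.7(L+r+2)e^{L/m}\le2Le^{L/m}$. □

### 5.2 Proofs of main results

#### 5.2.1 Proof of Proposition 2

By Lemma 3, only the bound $\nu\le2\mu$ remains to be proved. Fix $M$ with $\mu([-M,M))\ge2/3$ and fix $q\ge10C$. Below, $m$ is a large multiple of $q$. How large depends only on $M$ and $C$.

We first show that the procedure eventually follows nested intervals. For $i\ge L'$ and $|t|\le2Le^{L/m}\le2ie^{i/m}$, relations (6) and (8) give, for large $m$,
$$
|\phi_i^{-1}(t)-t|=\frac h{D_i}|\phi_i(t)-t|\le2(1+2i+3|t|)2^{-i/4}\le2^{-i/5}.
$$
Let $N=\lceil L'/q\rceil$. For $j\ge N$ we have $\psi_j=\phi_{qj}$. Lemma 4 and $q\ge10$ then show that
$$
|\psi_j^{-1}(t_k)-t_k|\le4^{-j}\qquad(j\ge N,\ k\ge j_0). \tag{9}
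$$
Consequently, for $j\ge N$, the point $\psi_{j+1}^{-1}(t_{j+1})$ differs from $\psi_j^{-1}(t_{j+1})=v_j-2^{-j-2}$ by at most $2\cdot4^{-j}<2^{-j-3}$. The rounding therefore gives $u_{j+1}=v_j$.

From step $N$ on, the intervals $I_j=[u_j,u_j+2^{-j})$ are thus nested, and each is chosen with its conditional $\mu$-probability in the previous one. By (9), we also have $|u_j-t_j|\le3\cdot2^{-j}$ for $j\ge N$, so $T=\lim u_j$. The index $N$ depends only on the Poisson process. Hence, given this process and the choices made before step $N$, the variable $T$ has law $\mu(\cdot\mid I_N)$.

On the event $\{L'=m\}$, we have $N=j_0$. Averaging over the initial draw shows that the law of $T$ given the Poisson process is then $\mu(\cdot\mid[-M,M))$. It follows that
$$
\nu\le\left(\frac32+R_m\right)\mu,\qquad R_m:=\mathbb E\left[\frac{\mathbf 1_{\{L'>m\}}}{\mu(I_N)}\right].
$$
Using (4), Lemma 4, $|u_N-t_N|\le1$ and $CN\le C+L'/10$, we obtain
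$$
-\ln\mu(I_N)\le3C\,2^Le^{-m/8}\mathbf 1_{\{L>m\}}+C\left\{e^{M+3}+(2+2L'e^{L'/m})^C+2^{C+L'/10}\right\}.
$$
Since $L'\ge m$, the second term is at most $2^{L'/4}$ for large $m$. The Cauchy–Schwarz inequality and (7) now give
$$
R_m^2\le\left[1+2\sum_{l>m}\exp\left\{2^l\left(6Ce^{-m/8}-\frac1{600m^2}\right)\right\}\right]\cdot2\sum_{l>m}\exp\left(2^{1+l/4}-\frac{2^{(l-1)/2}}3\right).
$$
As $m\to\infty$, the first factor tends to $1$ and the second to $0$. It suffices to take $m$ such that $R_m\le1/2$. □

#### 5.2.2 Proof of Theorem 3

*Sufficiency.* Put $\mu^{(0)}=\mu$. Given a probability measure $\mu^{(k)}$ satisfying (4), Proposition 2 provides an attainable law $\nu^{(k)}\le2\mu^{(k)}$. Then
$$\mu^{(k+1)}:=\frac43\left(\mu^{(k)}-\frac14\nu^{(k)}\right)\ge\frac23\mu^{(k)}$$
is a probability measure, and it satisfies (4) with a larger constant. By iteration, $\mu=\sum_{k\ge0}\frac14(\frac34)^k\nu^{(k)}$.

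Draw $k$ with probability $\frac14(\frac34)^k$, independently of the data, and use the corresponding procedure. By dominated convergence, the limit law is $\mu$ for every $F\in\mathcal D_0$.

*Necessity.* Let $(T_n)$ attain $\mu$, and choose $M$ with $\mu((-M,M))>1/2$. Apply Lemma 1 with $\xi=0$, $u=-M$, $v=M$ and $p=1/2$. We may assume that $\eta\le1/2$. Beyond $s_0$, the function $V_{g_0}$ is affine, with slope $a_0$ say. We shall perturb its tail so that the interval in Lemma 1 is squeezed into a prescribed small interval.

Fix $x\in\mathbb R$ and $\epsilon\in(0,1]$. For a constant $C_1>0$ to be chosen, put
$$
\ell=\max\left\{\frac1\eta-x,\ C_1\ln\frac{e(1+x_+)}\epsilon\right\}.
$$
Define $\tau\ge0$ by $(2e^{\eta\tau}-1)/\eta=\ell+x+\epsilon/2$. Then $e^{\eta\tau}\le(1+\ell)(1+x_+)$. Since $(1+\ell)^2e^{-\eta\ell/2}$ is bounded, we can choose $C_1$, depending only on $\eta$ and $M$, so that
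$$
\eta^{-1}e^{2\eta\tau-\eta(\ell-M)}\le\epsilon/2. \tag{10}
$$
In particular $\ell-M>\tau$.

Let $\tilde g$ equal $\eta$ on $[0,\tau]$ and $-\eta$ afterwards, and put $K=V_{\tilde g}$. Then $K(\infty)=\ell+x+\epsilon/2$, and $K(\infty)-K(\ell-M)$ is the left side of (10). Thus both numbers $K(\ell\pm M)-\ell$ belong to $[x,x+\epsilon/2]$.

For large $n$, let $g_n=g_0$ on $[0,\ln n-\ell]$ and $g_n(\ln n-\ell+s)=\tilde g(s)$ for $s>0$. We have
$$V_{g_n}(\ln n\pm M)=V_{g_0}(\ln n)+a_0\{K(\ell\pm M)-\ell\}.$$
Lemma 1 therefore shows that the event
$$B_n=\left\{\frac{T_n-V_{g_0}(\ln n)}{a_0}\in[x,x+\epsilon/2]\right\}$$
has probability at least $1/2$ under $\mathbb P_{g_n}$.

The two distributions differ only on a tail of mass $e^\ell/n$. Conditionally on this tail, they are images of the laws of $K(E)$ and $E$ by the same affine map. Since $K\le H_\eta$ and $\ln K'(s)\ge-\eta s$, the Kullback–Leibler divergence of the sample law under $g_n$ from that under $g_0$ is
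$$
e^\ell\,\mathbb E\{K(E)-E-\ln K'(E)\}\le e^\ell\left(\frac1{1-\eta}-1+\eta\right)\le2e^\ell .
$$
By the data processing inequality, this divergence is at least $-\frac12\ln\mathbb P_{g_0}(B_n)-\ln2$. Hence $\mathbb P_{g_0}(B_n)\ge\frac14\exp(-4e^\ell)$, and the portmanteau theorem gives the same lower bound for $\mu([x,x+\epsilon/2])$. Condition (4) follows from
$$
e^\ell\le e^{1/\eta}e^{-x}+e^{C_1}\left\{(1+x_+)^{2C_1}+\epsilon^{-2C_1}\right\}.\qquad\square
$$

#### 5.2.3 Proof of Theorem 1

*Proof of part i):* On $[x,x+1]$, the density of $\mu_\lambda$ is at least $\lambda e^{-x-1}\exp(-\lambda e^{-x})$, so (4) holds. For $F\in\mathcal D_0$, condition (1) gives
$$F(Q(1/n)+a(n)x)^{\lambda n}\to\exp(-\lambda e^{-x}).$$
By Pólya's theorem, a sequence attaining $\mu_\lambda$ thus satisfies (2) throughout $\mathcal D_0$.

Now let $F\in\mathcal D_\xi^+$ with $\xi\ge0$. By [10, Lemma 1.2.9], we have $a(e^s)/V(s)\to\xi$. Together with (1), this gives
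$$\frac{\ln V(s+u)-\ln V(s)}{a(e^s)/V(s)}\to u,$$
so the law of $\ln X_1$ belongs to $\mathcal D_0$. Apply the previous statistic to $\ln X_1,\dots,\ln X_n$ and take the exponential of the result. Property (2) is preserved by this transformation.

*Proof of part ii):* Suppose that $(T_n)$ exists, and fix $p$ with $1-e^{-1}<p<1-e^{-\lambda}$. Apply Lemma 1 with $u=0$ and $v=\infty$. We may assume that $\eta<|\xi|$. Let $x^*=V_{g_0}(\infty)<\infty$. By (2), we have $\mathbb P_{g_0}(T_n>x^*)\to0$.

Let $\ell>0$ solve $H_{\xi+\eta}(\ell)=1/|\xi|$. For large $n$, let $g_n$ equal $g_0$ up to $\ln n-\ell$ and $\xi+\eta$ afterwards. Then $V_{g_n}(\ln n)=x^*$, and Lemma 1 gives $\mathbb P_{g_n}(T_n>x^*)\ge p$.

The distributions associated with $g_n$ and $g_0$ differ only on a tail of mass $e^\ell/n$. Conditionally on it, they are images of the laws of $H_{\xi+\eta}(E)$ and $H_\xi(E)$ by the same affine map. For small $\epsilon>0$, the part of the set $S$ of Lemma 2 lying in this tail corresponds to $[0,H_{\xi+\eta}(\ell-\ln(1+\epsilon))]$. This is a fixed compact subset of $[0,1/|\xi|)$, on which the ratio of the two densities is bounded.

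Lemma 2 therefore applies with a constant independent of $n$, and yields $p\le1-e^{-1-\epsilon}$. Letting $\epsilon\to0$ gives a contradiction. □

#### 5.2.4 Proof of Proposition 1

By equivariance and lack of memory, $T_n=X_{n-k,n}+W$, where $W$ is independent of $X_{n-k,n}$ and has a law not depending on $n$. Moreover $W=\Sigma W'$, where the sum $\Sigma$ of the $k$ excesses is Gamma distributed and independent of $W'$. Hence $\mathbb P(W\le\epsilon)>0$ for every $\epsilon>0$. For $c>0$ and large $n$,
$$
\mathbb P\{T_n\le\ln(n/c)\}\ge\mathbb P(W\le\epsilon)\,(1-ce^\epsilon/n)^n .
$$
By (2), this gives $e^{-\lambda c}\ge\mathbb P(W\le\epsilon)\exp(-ce^\epsilon)$. Letting $c\to\infty$ and then $\epsilon\to0$ shows that $\lambda\le1$. □

#### 5.2.5 Proof of Theorem 2

*Proof of part i):* Here $D_i$ denotes the sample spacings again. Put $a_n=a_0n^\xi$ and $r=\lceil\ln\ln n\rceil$, and define for large $n$
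$$
\hat\xi=\log_2\frac{D_{i_n}}{D_{i_n+1}},\qquad\hat a=\frac{2^{i_n\hat\xi}D_{i_n}}{|H_{\hat\xi}(-h)|},\qquad\hat b=\frac1r\sum_{i=r+1}^{2r}\{Y_i-\hat aH_{\hat\xi}(-ih)\}.
$$
We use the representation $Y_i=V(\ln\Gamma_{n+1}+y_i)$, and write $\delta$ for a positive constant which may decrease from line to line. We have $\ln\Gamma_{n+1}=\ln n+\mathcal O_{\mathbb P}(n^{-1/2})$ and $\zeta_i=\mathcal O_{\mathbb P}(2^{-i/2})$. So (3) gives, for $i\in\{i_n,i_n+1\}$,
$$D_i=a_n2^{-i\xi}|H_\xi(-h)|\{1+\mathcal O_{\mathbb P}(n^{-\delta})\}.$$
Both $\hat\xi-\xi$ and $\hat a/a_n-1$ are thus $\mathcal O_{\mathbb P}(n^{-\delta})$.

Summing (3) over steps of length at most one gives $V(\ln n+u)-V(\ln n)=a_n\{H_\xi(u)+\mathcal O(n^{-\delta})\}$ uniformly for $|u|\le3r$. Therefore
$$
\frac{\hat b-Q(1/n)}{a_n}=\frac1r\sum_{i=r+1}^{2r}2^{-i\xi}H_\xi(\zeta_i)+o_{\mathbb P}(1).
$$
Let $w_i=1-2^{-i}\Gamma_{2^i}$, so that $\mathbb E(w_iw_{i'})=2^{-\max(i,i')}$. With probability tending to one, $|w_i|\le1/2$ for all $i>r$, and then $H_\xi(\zeta_i)=w_i+\mathcal O(w_i^2)$.

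Since $\xi\ge-1/2$, we have $2^{-i\xi}\le2^{i/2}$. The average of the linear terms thus has second moment at most $r^{-2}\sum_{i,i'}2^{-|i-i'|/2}=\mathcal O(1/r)$. The average of the quadratic terms has expectation $\mathcal O(2^{-r/2})$. Hence $\hat b=Q(1/n)+o_{\mathbb P}(a_n)$.

Take $T_n=\hat b+\hat aH_{\hat\xi}(Z)$, where $Z$ has law $\mu_\lambda$ and is independent of the data. After centering by $Q(1/n)$ and scaling by $a_n$, both the law of $T_n$ and $F^{\lambda n}$ converge to the continuous law of $H_\xi(Z)$. This proves (2).

*Proof of part ii):* Put $\alpha=-1/\xi\in(0,2)$, $\theta=n^{-1/\alpha}$ and $\omega_n=\omega/(1-\theta)$, so that $\bar F_{\omega_n}(\omega)=1/n$. We apply Lemma 2 to $F=F_\omega$ and $G=F_{\omega_n}$. In terms of $z=1-x/\omega$, the set $S$ is given by $z\ge z_n$, where
$$
z_n=\{(1+\epsilon)^{1/\alpha}-1\}\frac\theta{1-\theta},\qquad\text{and}\qquad\varrho=(1-\theta)\left\{1+\frac{\theta(1-z)}z\right\}^{\alpha-1}.
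$$
For fixed $\epsilon$, we have $\varrho-1=\mathcal O(\theta/z)$ on $[z_n,1]$. Since $\alpha<2$,
$$
\int_S(\varrho-1)^2dF=\mathcal O\left(\theta^2\int_{z_n}^1z^{\alpha-3}dz\right)=\mathcal O(\theta^\alpha)=\mathcal O(1/n).
$$
The complement of $S$ has $F$-mass $z_n^\alpha=\mathcal O(1/n)$. Expanding the square thus gives $\int_S\varrho^2dF\le1+K/n$, where $K$ depends on neither $n$ nor $\omega$.

Suppose that (2) holds for every $\omega$. Following the averaging argument of Bahadur [3], we take $x=\omega$ in Lemma 2 and integrate over $\omega\in[1,2]$. Recall that $\omega$ is the quantile of order $1/n$ of $F_{\omega_n}$. By the change of variable $\omega\mapsto\omega_n$ and dominated convergence, the left side tends to $1-e^{-\lambda}$. Since $\mathbb P_{F_\omega}(T_n>\omega)\to0$, the right side tends to $1-e^{-1-\epsilon}$. Hence $\lambda\le1+\epsilon$ for every $\epsilon>0$, a contradiction. □

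### 5.3 Proof of Corollary 1

By independence and (2), uniformly in $x$,
$$
\mathbb P\left(T_n^{(\lambda)}<x\right)=\prod_{l=1}^dF_l(x)^{\lambda n_l}+o(1)=\exp\left(-\lambda\sum_{l=1}^dn_l\bar F_l(x)\right)+o(1).
$$
The second equality holds because $\sup_{0\le u\le1}|(1-u)^N-e^{-Nu}|\to0$ as $N\to\infty$. It remains to take $x=q_n$. □

### 5.4 Proof of Corollary 2

Split the sample into disjoint blocks of sizes $\lfloor2^{-l}n\rfloor$, $l\ge1$. Apply Theorem 1 i) independently to each nonempty block, with factor $2^l\lambda$ for block $l$, and call $T_{n,l}$ the result. By (2), the variables $\lambda n\bar F(T_{n,l})$ converge in finite-dimensional distributions to independent standard exponential variables $E_1,E_2,\dots$

Let $Z_{n,1}=T_{n,1}$, and let $Z_{n,2},\dots,Z_{n,k}$ be the next lower record values of the sequence $(T_{n,l})_l$, any missing value being set to zero. Almost surely, the first $k$ upper records of $(E_l)$ occur among finitely many distinct terms. By lack of memory, they are distributed as $(\Gamma_1,\dots,\Gamma_k)$. The continuous mapping theorem gives the first claim.

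Let $X'$ be the maximum of the independent sample. The pair $(n\bar F(X'),n\bar F(Z_{n,1}))$ converges to a pair of independent exponential variables with rates $\theta$ and $\lambda$. The first is the smaller with probability $\theta/(\theta+\lambda)$. □
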